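# Limits of linear programming bounds for the symmetric quadratic knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric quadratic knapsack problem (SQKP) has a strongly polynomial FPTAS, which starts from a threshold bound that is within a factor $O(n^2)$ of the optimum. We study how far linear programming can improve this bound. We allow relaxations with auxiliary variables that depend in any way on the item sizes and the capacity, but not on the objective or the numbering of the items. We prove unconditionally that, for some knapsacks and an absolute constant $c>0$, every such relaxation with at most $2^{n^c}$ inequalities has integrality gap at least $2^{n^c}$. If the threshold constraints are imposed as well, relaxations of polynomial size still leave a worst-case ratio of $n^2/(\log n)^{O(1)}$. For level $d\le n^{1/7}$ of the Sherali–Adams hierarchy with the threshold constraints, the worst-case ratio is $\Theta(n^2/d^2)$.

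*Keywords:* Combinatorial optimization; Quadratic knapsack; Lower bounds; Extended formulations; Integrality gap

## 1. Introduction

The symmetric quadratic knapsack problem, or problem (SQKP), is

$$\min\ Z(x)=\sum_{1\le i<j\le n}\alpha_i\beta_j\,[x_ix_j+(1-x_i)(1-x_j)]+\sum_{j=1}^n\mu_jx_j+\sum_{j=1}^n\nu_j(1-x_j)+\Gamma, \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n\alpha_jx_j\le A,\qquad x\in\{0,1\}^n, \tag{2}$$

where all data are non-negative integers. We write $x^*$ for an optimal solution, and call the summands of (1) other than $\Gamma$ its *terms*.

Kellerer and Strusevich (2010a) introduced the problem as a model for several scheduling problems. Their approximation scheme runs in polynomial time once it is given bounds on $Z(x^*)$ with a polynomial ratio. Under additional assumptions on the coefficients, Kellerer and Strusevich (2010b) obtained such bounds by rounding a continuous relaxation. Xu (2012) settled the general case by a combinatorial argument. Let $\lambda^*$ be the minimum, over all feasible solutions, of the largest term. Xu computed $\lambda^*$ in strongly polynomial time, proved that

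$$\lambda^*+\Gamma\le Z(x^*)\le \tfrac12n(n+1)(\lambda^*+\Gamma), \tag{3}$$

and deduced a fully polynomial time approximation scheme (FPTAS) that is strongly polynomial.

A standard way to strengthen a threshold bound is to forbid the terms above the threshold and then solve a linear relaxation, as in Lenstra et al. (1990). When all $\beta_j$ vanish, this reduces the ratio to 2, because a basic solution has at most one fractional variable. Linear knapsack problems also have good relaxations without thresholds. Bienstock (2008) attained gap $1+\epsilon$ for maximization in polynomial size for each fixed $\epsilon$. For minimization, the knapsack cover inequalities have gap 2 (Carr et al., 2000), and Bazzi et al. (2017) attained gap $2+\epsilon$ in quasi-polynomial size. One might therefore expect a small relaxation to improve greatly on (3).

The lower bounds known to us do not exclude this. Those for general formulations of knapsack polytopes concern exact or nearly exact descriptions (Pokutta and Van Vyve, 2013; arXiv:2612.35578), as do those for matchings (Rothvoss, 2017; Braun and Pokutta, 2015). Polynomial gaps are known for the clique problem (Braun et al., 2015), and constant gaps for constraint satisfaction (Chan et al., 2016; Kothari et al., 2017), but these problems have no FPTAS unless P = NP. Hrubeš (2020) and Part (2026) study the related question of non-negative rank under very small shifts.

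In this paper, we consider all linear relaxations that are determined by the knapsack constraint. They may use auxiliary variables, and all valid inequalities for the knapsack polytope are granted free of charge. They may not depend on the objective, which includes the numbering of the items. We prove the following worst-case results, none of which uses a complexity assumption.

1. There is a constant $c>0$ such that every relaxation of size at most $2^{n^c}$ has integrality gap at least $2^{n^c}$ on problem (SQKP). We know of no earlier gap of this kind for a problem with an FPTAS.
2. Even with the threshold constraints, every relaxation of polynomial size has an instance on which it gives exactly the bound $\lambda^*+\Gamma$, while $Z(x^*)$ is $n^2/(\log n)^{O(1)}$ times larger.
3. With the threshold constraints, level $d\le n^{1/7}$ of the hierarchy of Sherali and Adams (1990) has ratio $\Theta(n^2/d^2)$.

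The proofs draw on several earlier ideas. Göös et al. (2022) showed that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponential coefficients. Our network is a variant of that principle, for which we give an explicit signed distribution on feasible solutions. We hide the network by random matchings, in the spirit of Raz and Wigderson (1992) and Rothvoss (2017). We then approximate rectangles by non-negative functions of few coordinates, following Göös et al. (2016) and Kothari et al. (2017). We need a version of that approximation whose error decreases with the size of the rectangle, and we prove it in full.

Section 2 defines the bounds. Sections 3 and 4 construct the network and the instances. Section 5 proves the first two results, Section 6 proves the third, and Section 7 concludes.

## 2. Linear programming bounds on $Z(x^*)$

A *knapsack* consists of $n$ items, their sizes and a capacity. An *instance* on it is obtained by numbering the items, which determines $\alpha_1,\dots,\alpha_n$, and choosing $\beta,\mu,\nu,\Gamma$. The numbering does not affect which sets of items are feasible. In the scheduling applications it is the order of the ratios $\alpha_j/\beta_j$, and so changes with the job weights.

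A *relaxation* of a knapsack is a polyhedron $Q$ with a variable $x_i$ for each item, a variable $y_{ij}$ for each unordered pair of items, and any number of further variables. For every feasible solution $x$, it must contain a point $\xi(x)$ that extends $x$ and has

$$y_{ij}=x_ix_j+(1-x_i)(1-x_j).$$

The *size* of $Q$ is the number of its inequalities that involve a variable other than the $x_i$. Equations, and inequalities in $x$ alone, are not counted. For each instance, (1) becomes an affine function on $Q$, which we call the *cost*.

For $\lambda\ge0$, let $Q(\lambda)$ be the set of points of $Q$ that satisfy the *threshold constraints*

$$y_{ij}=0\ \text{ if } i<j,\ \alpha_i\beta_j>\lambda;\qquad x_j=0\ \text{ if }\mu_j>\lambda;\qquad x_j=1\ \text{ if }\nu_j>\lambda. \tag{4}$$

Let $LP_Q(\lambda)$ be the infimum of the cost over $Q(\lambda)$. With $\Lambda$ denoting the set consisting of zero and the coefficients of the terms, define

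$$L(Q)=\min_{\lambda\in\Lambda,\ \lambda\ge\lambda^*}\ \max\{\lambda+\Gamma,\ LP_Q(\lambda)\}.$$

Taking $\lambda$ to be the largest term of $Z(x^*)$ shows that $L(Q)\le Z(x^*)$. Moreover, $L(Q)$ is at least $\lambda^*+\Gamma$ and at least the optimal cost over $Q$.

## 3. A signed distribution on forests

Fix integers $D\ge5$ and $k\ge1$, and put $q=2D$, $w=8D^2$ and $b=qw$. We construct a layered network. The first layer is a single *root*. It is followed by $k$ *stages*, each consisting of $2D+2$ layers of $w$ nodes. The last layer consists of $2D$ *terminals*. Every node has an arc to every node of the next layer. Let $N=O(kD^3)$ be the number of nodes.

There is a binary variable for each arc, $q$ binary slack variables for each node, and a binary variable $z_v$ for each terminal $v$. The *inputs* and *outputs* of a node are the variables of its entering and leaving arcs. By convention, the root has the constant 1 as its only input, and a terminal $v$ has $z_v$ as its only output. The *excess* of $v$ is

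$$e_v=(\text{sum of inputs})+(\text{sum of slacks})-q\,(\text{sum of outputs}).$$

For a node $v$ with $o$ outputs, form a list of $2b$ literals. It contains the inputs, the slacks, $q$ copies of the complement of each output, $b-qo$ constants 1, and constants 0 in the remaining places. This is possible because $o\le w$ and $w+q\le b$. The entries of the list sum to $b+e_v$.

Let $t_0=1$. For $t=(t_1,\dots,t_k)\in\{1,\dots,D+1\}^k$, define a random *forest* as follows.

- Take $qt_r$ disjoint paths through all layers of stage $r$, and divide them into $t_r$ groups of $q$ paths.
- Join the last nodes of each group to a common node, using different nodes for different groups. This node is the first node of a path of stage $r+1$, or a terminal if $r=k$.
- Join the root to the first node of one path of stage 1.
- Permute the nodes of each layer uniformly and independently.

A forest $F$ determines an assignment of the variables. We set its arcs to 1, set $z_v=1$ for its terminals, and set to 1 the shortest initial segment of the slacks of each node that makes $e_v=0$. All other variables are 0. The values in the list of $v$ then form a vector $\sigma_v(F)$ with $b$ ones and $b$ zeros. We call any such vector a *pattern*. The pattern $\sigma_v(F)$ depends only on the arcs of $F$ at $v$. Let $\tau(F)$ be the number of terminals in $F$.

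Every forest has $\tau(F)\ge1$. The next lemma shows that tests on $D$ nodes can hardly detect this.

**Lemma 1.** *There is a real function $\omega$ on forests, with $\sum_F\omega(F)=1$ and $\sum_F|\omega(F)|\le2^{D+1}$, such that*

*(i) $\sum_F\omega(F)g(F)\ge0$ for every non-negative function $g$ of the patterns of at most $D$ nodes;*

*(ii) $\sum_F\omega(F)\tau(F)\le2^{-k}$.*

**Proof.** For $0\le r\le k$, let $t(r,s)$ have its first $r$ entries equal to 1 and the others equal to $s$. Let $\Pr_t$ be the distribution of the forest with parameter $t$, and put

$$\omega_r=\sum_{s=1}^{D+1}(-1)^{s-1}\binom{D+1}{s}\Pr\nolimits_{t(r,s)},\qquad \omega=\frac{\sum_{r=0}^k2^{-r}\omega_r}{\sum_{r=0}^k2^{-r}}.$$

Applied to a polynomial in $s$ of degree at most $D$, the first sum returns its value at $s=0$. The two normalization claims follow. Since $\tau(F)=t_k$, its mean under $\omega_r$ is 0 for $r<k$ and 1 for $r=k$. This gives (ii).

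To prove (i), fix a set $J$ of at most $D$ nodes. Each stage has two consecutive layers disjoint from $J$. Choose such a pair in each stage and delete the arcs between them. This divides the network into zones $0,\dots,k$.

For $r<k$, the forest has two kinds of components in zone $r$. There are $t_r$ *trees*, which contain nodes of stage $r$ (the root, if $r=0$). There are also $qt_{r+1}-t_r$ *plain paths*, which lie in stage $r+1$. Zone $k$ contains $t_k$ trees.

The *record* of a forest is the set of its components that meet $J$. It determines the patterns on $J$, so it suffices to show that each record has non-negative mass under $\omega$.

Consider a record with $j_r$ trees and $l_r$ plain paths in zone $r$, which leaves $i_\ell$ nodes of $J$ uncovered in layer $\ell$. Suppose that layer $\ell$ has $w_\ell$ nodes, of which $n_\ell(t)$ belong to the forest. Writing $(a)_j=a(a-1)\cdots(a-j+1)$, the probability of the record is

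$$f(t)=\kappa\prod_{r=0}^k(t_r)_{j_r}\ \prod_{r=0}^{k-1}(qt_{r+1}-t_r)_{l_r}\ \prod_\ell\big(w_\ell-n_\ell(t)\big)_{i_\ell}, \tag{5}$$

where $\kappa>0$ does not depend on $t$. Indeed, the three products count the choices of preimages, under the layer permutations, of the trees, the plain paths and the uncovered nodes. The number of ways to complete these choices to permutations does not depend on $t$.

Each component of the record meets $J$, so (5) is a polynomial of degree at most $D$. Hence the record has mass $f_r=f(t(r,0))$ under $\omega_r$. At $t(r,0)$, the only factor that can be negative is $(-1)_{l_r}$. Thus $f_r<0$ implies that $r<k$ and that $l_r$ is odd. It also implies that the record has no component in a later zone, since otherwise $f_r=0$. In particular, at most one $f_r$ is negative.

For this $r$, passing from $t(r,0)$ to $t(r+1,0)$ changes (5) as follows.

- The factor $-l_r!$ becomes $(q-1)_{l_r}$. Their absolute values have ratio $\binom{q-1}{l_r}\ge q-1\ge9$.
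- The layers of stage $r+1$ contribute a ratio of at least $(1-q/(w-D))^D\ge1/2$.
- If $r+1=k$, the terminal layer contributes a ratio of $(2D-i_\ell)/(2D)\ge1/2$.

Thus $f_{r+1}\ge2|f_r|$, and so $\sum_r2^{-r}f_r\ge0$. □

## 4. The instances

### 4.1. The knapsack

Fix an integer $h\ge b$. Give each node $2h$ *cells*, and number all $m=2hN$ cells from 1 to $m$. Rank the nodes from 0 to $N-1$ so that every arc leads to a higher rank. If cell $c$ belongs to the node of rank $i$, put $a_c=(h+1)^i$. Let $X$ be the set of vectors in $\{0,1\}^{2h}$ with $h$ ones, so that $X^N\subseteq\{0,1\}^m$.

Fix integers $p_c\ge0$ with $\sum_c(3+2p_c)\le n$, and let $M=2^{2D+1}n^2(h+1)^N$. Cell $c$ contributes the items in the table. The last column defines a solution $x(u)$ for each $u\in\{0,1\}^m$.

| Items | Size | Value in $x(u)$ |
|---|---|---|
| $p_c$ ballast items | $M^{4c}$ each | $1$ |
| $c^1$ | $M^{4c+1}$ | $u_c$ |
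| $c^2$ | $M^{4c+3}$ | $1-u_c$ |
| $c^3$ | $M^{4c+3}-M^{4c+1}+a_c$ | $u_c$ |
| $p_c$ probe items | $0$ | $1-u_c$ |

We add *fillers*, of size 0 and value 0, to obtain exactly $n$ items. The capacity is

$$A=\sum_c\big(p_cM^{4c}+M^{4c+3}+a_c/2\big).$$

Thus $x(u)$ is feasible if and only if

$$\sum_c a_c(u_c-1/2)\le0. \tag{6}$$

For $u\in X^N$, the solution $x(u)$ fills the knapsack exactly.

### 4.2. The objectives

A *wiring* of a node is a sequence of $2b$ distinct cells of that node, called *ports*, together with a perfect matching of its other cells. The $i$th port carries the $i$th literal in the list of the node. Let $\Pi$ be the set of wirings of one node, and fix $\pi\in\Pi^N$.

We say that $u\in\{0,1\}^m$ *respects* $\pi$ if matched cells have different values, and some assignment of the network variables makes every port equal to its literal. Let $\mathcal F(\pi)\subseteq X^N$ consist of those $u$ for which this assignment comes from a forest.

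The cells are partitioned into *classes*. A class is a matched pair, or a single port carrying a constant, or the set of all ports carrying a given variable or its complement. Its *top* is its largest cell. For $u$ respecting $\pi$, the value of the top determines the values of all cells of the class.

To number the items, we process the classes in increasing order of their tops. For a class with top $c$, we list:

(a) the ballast of $c$, with $\beta=0$, but only if this is the class of a variable $z_v$;

(b) the item $c^1$, with $\beta=0$;

(c) the non-ballast items of the class that differ from $c^1$ in $x(u)$ when $u$ respects $\pi$, with $\beta=M^{-4c}$ and with $c^2$ last;

(d) the remaining non-ballast items of the class, with $\beta=M^{-4c-2}$ and with $c^3$ last.

All unused ballast and all fillers come at the end, with $\beta=0$. Every ballast item has $\nu=M$. If port $c$ carries the constant 0, then $c^1$ has $\mu=M$. If it carries the constant 1, then $c^1$ has $\nu=M$. The other linear coefficients and $\Gamma$ are zero.

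Multiplying $\beta,\mu,\nu$ by $M^{4m+2}$ gives integer data of length polynomial in $n$ and changes no ratio. We work with the unscaled data.

For the class of $z_v$, let $P$ be the number of items in (a) times the number of items in (c). All ports of this class carry $1-z_v$, so $P=p_c\sum_{c'}(p_{c'}+1)\ge p_c^2$, where $c'$ ranges over the class. We shall always choose the $p_c$ so that $P$ is positive and is the same for all terminals.

**Lemma 2.** *The instance defined by $\pi$ has $\lambda^*=1$ and $Z(x^*)\ge P$. If $u\in\mathcal F(\pi)$ comes from the forest $F$, then no term of $Z(x(u))$ exceeds 1, and*

$$0\le Z(x(u))-P\tau(F)\le2^{-2D-1}. \tag{7}$$

**Proof.** Consider an item in (c). Its quadratic coefficient with $c^1$ is $M$, and its coefficient with each item in (a) is 1. Every other earlier item has size 0 or belongs to a cell smaller than $c$. Its size is at most $M^{4c-1}$, so the coefficient is at most $1/M$. Similarly, an item in (d) has coefficient $M$ with $c^2$, and at most $1/M$ with every other earlier item.

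It follows that all terms with coefficient $M$ vanish exactly when the solution is $x(u)$, apart from fillers, for some $u$ that respects $\pi$. In that case, the items in (c) of the class of $z_v$ have value $z_v$. The terms with coefficient 1 therefore sum to $P\sum_vz_v$. The remaining terms sum to at most $n^2/M$. This proves the assertions about $\mathcal F(\pi)$.

Now suppose that $u$ respects $\pi$ and all $z_v$ are zero. Let $v$ be the node of highest rank with a non-zero input or slack. It exists because the root has input 1. Neither $v$ nor any higher node has a non-zero output. Hence $e_v\ge1$, and all higher nodes have excess 0. Every excess is at least $-h$. If $v$ has rank $i$, the left side of (6) is therefore at least

$$(h+1)^i-h\sum_{j<i}(h+1)^j=1,$$

so $x(u)$ is infeasible.

Consequently, every feasible solution has a term equal to $M\ge P$, or at least $P$ terms equal to 1. Thus $Z(x^*)\ge P$ and $\lambda^*\ge1$. The vectors in $\mathcal F(\pi)$ show that $\lambda^*=1$. □

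## 5. A lower bound for general relaxations

We next show that a small relaxation cannot exploit a random wiring. In this section,

$$K=6400N,\qquad \delta=\frac1{16NK},\qquad h=\frac{2b}{\delta^2}.$$

Norms and inner products are those of $L^2$ under uniform probability measures. For a subset $U$ of $X^J$ or $\Pi^J$, we write $|U|$ for its probability.

A pattern $\sigma$ defines a random pair $(u,\pi)\in X\times\Pi$. Choose $\pi$ uniformly, give its ports the values $\sigma$, and give each matched pair the values 01 or 10 independently and uniformly. By symmetry, $u$ is uniform on $X$. Define $(T_\sigma f)(\pi)=\mathbb E[f(u)\mid\pi]$.

**Lemma 3.** *If $\mathbb Ef=0$, then $\|T_\sigma f\|\le\delta\|f\|$.*

**Proof.** The operator $T_\sigma^*T_\sigma$ averages over the following random move. Choose $b$ ones and $b$ zeros of $u$ as ports. Match the other ones to the other zeros uniformly, and flip each matched pair with probability $1/2$.

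This operator commutes with permutations of the cells. The functions on $X$ are the orthogonal sum of pairwise non-isomorphic irreducible modules $V_0,\dots,V_h$, where $V_0$ consists of the constants and $V_\ell$ contains $\prod_{i\le\ell}(u_{2i-1}-u_{2i})$; see Filmus (2016). Hence the operator is a scalar on each $V_\ell$.

Evaluating at $u=(1,0,1,0,\dots)$ shows that this scalar is $\mathbb E\prod_{i\le\ell}(s_{2i-1}+s_{2i})/2$, where $s_c=-1$ if cell $c$ is flipped and $s_c=1$ otherwise. This is an average of quantities $\mathbb E\prod_{c\in B}s_c$ over sets $B$ of $\ell$ cells. Each such quantity is the probability that the cells of $B$ that are not ports are matched among themselves.

Let $\ell\ge1$. All cells of $B$ are ports with probability at most $b/h$. Otherwise, the non-ports of $B$ must consist of $a$ ones and $a$ zeros, where $1\le a\le h/2<h-b$. Given the ports, these are matched among themselves with probability $1/\binom{h-b}{a}\le1/(h-b)$. The scalar is thus at most $b/h+1/(h-b)\le\delta^2$. □

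For a set $J$ of nodes and patterns $\sigma=(\sigma_v)_{v\in J}$, generate the pairs independently at the nodes, and let $T_\sigma=\bigotimes_vT_{\sigma_v}$. Write each factor as $\mathbb E+(T_{\sigma_v}-\mathbb E)$ and expand. Lemma 3 gives

$$\langle T_\sigma f,g\rangle=\sum_{S\subseteq J}c_S(\sigma_S),\qquad c_\emptyset=\mathbb Ef\,\mathbb Eg,\qquad |c_S|\le\delta^{|S|}\|f_S\|\|g_S\|, \tag{8}$$

where $f_S$ and $g_S$ are the conditional expectations given the coordinates in $S$.

For $s\ge1$, let $\mathcal C_s$ be the set of sums of non-negative functions of $\sigma$, each depending on at most $s$ patterns. For $s\le0$, let $\mathcal C_s=\{0\}$.

**Lemma 4.** *For every $J$, all $U\subseteq X^J$ and $V\subseteq\Pi^J$, and every integer $s$, there is $G\in\mathcal C_s$ such that*

$$\big|\langle T_\sigma1_U,1_V\rangle-G(\sigma)\big|\le4^{-s}\sqrt{|U||V|}\quad\text{for all }\sigma.$$

**Proof.** For $s\le0$, take $G=0$ and use the Cauchy–Schwarz inequality. We proceed by induction on $s$ and, for fixed $s$ and $J$, on the total number of elements of $U$ and $V$. We may assume that both sets are non-empty.

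For non-empty $I\subseteq J$, call $a\in X^I$ *heavy* if $\Pr[u\in U\mid u_I=a]>K^{|I|}|U|$. Let $H_I$ be the set of heavy $a\in X^I$ that have no heavy proper restriction. Then

$$\Pr[u_I\in H_I\mid u_S=a']\le K^{|S|-|I|}\quad\text{for all }S\subseteq I,\ a'\in X^S.$$

This is trivial for $S=I$. For $S\ne I$, the probability is zero if $a'$ is heavy, and otherwise the bound is Markov's inequality. If $f$ is supported on $H_I$, Cauchy–Schwarz now gives $\|f_S\|\le K^{-|I\setminus S|/2}\|f\|$. Hence (8) implies

$$|\langle T_{\sigma_I}f,g\rangle|\le(\delta+K^{-1/2})^{|I|}\|f\|\|g\|. \tag{9}$$

Let $U_0$ consist of the elements of $U$ with no heavy restriction. Partition $U\setminus U_0$ into sets $U_I$ such that $u_I\in H_I$ for $u\in U_I$. Define $V_0$ and $V_I$ in the same way. Then $U\times V$ is the disjoint union of the sets $U_I\times V$, the sets $U_0\times V_I$, and $U_0\times V_0$. We approximate their probabilities separately.

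*The sets $U_I\times V$ and $U_0\times V_I$.* For $U_I\times V$, condition on $(u_I,\pi_I)$, whose distribution depends only on $\sigma_I$. Apply the induction hypothesis with $s-|I|$ to the two sections on $J\setminus I$. Averaging the resulting functions gives a member of $\mathcal C_s$.

The error is at most $4^{|I|-s}\langle T_{\sigma_I}f,g\rangle$, where $f$ and $g$ are the square roots of the probabilities of the sections. Here $f$ is supported on $H_I$, $\|f\|^2=|U_I|$ and $\|g\|^2=|V|$. Since $4(\delta+K^{-1/2})\le(100N)^{-1/2}$, inequality (9) bounds the error by

$$4^{-s}(100N)^{-|I|/2}\sqrt{|U_I||V|}.$$

We have $\sum_{I\ne\emptyset}(100N)^{-|I|}\le e^{0.01}-1<1/64$. By Cauchy–Schwarz, these errors sum to at most $\frac18\,4^{-s}\sqrt{|U||V|}$. The estimate (8) is symmetric in $f$ and $g$, so the same bound holds for the sets $U_0\times V_I$.

*The set $U_0\times V_0$.* If $|U_0||V_0|\le|U||V|/2$, the inner induction gives error at most $2^{-1/2}4^{-s}\sqrt{|U||V|}$.

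Otherwise, apply (8) to $1_{U_0}$ and $1_{V_0}$. The function $(1_{U_0})_S$ is at most $K^{|S|}|U|$ and has mean at most $|U|$, so its norm is at most $K^{|S|/2}|U|$. The same holds for $V_0$. Thus

$$c_\emptyset>|U||V|/2,\qquad |c_S|\le b_S:=(16N)^{-|S|}|U||V|.$$

Since $\sum_{S\ne\emptyset}(4N)^{-|S|}\le e^{1/4}-1<1/2$, the function

$$\sum_{|S|\le s}c_S=\Big(c_\emptyset-\sum_{1\le|S|\le s}b_S\Big)+\sum_{1\le|S|\le s}(b_S+c_S)$$

belongs to $\mathcal C_s$. The omitted summands have total absolute value at most $\frac12\,4^{-s}|U||V|$.

In both cases, the claim follows from $\frac18+\frac18+2^{-1/2}<1$. □

For a function $f$ on $X^N$ and a wiring $\pi\in\Pi^N$, define

$$W_\pi(f)=\sum_F\omega(F)\,(T_{\sigma(F)}f)(\pi).$$

This is an affine combination of the values of $f$ on $\mathcal F(\pi)$. It may be negative when $f\ge0$, but on average a very small correction suffices.

**Lemma 5.** *For every $f\ge0$ there are numbers $\eta_f(\pi)\ge0$, with $\mathbb E_\pi\eta_f(\pi)\le(m+1)2^{1-D}$, such that*

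$$W_\pi(f)+\eta_f(\pi)\max_{u\in\mathcal F(\pi)}f(u)\ge0\quad\text{for all }\pi.$$

**Proof.** Lemma 1, together with Lemma 4 for $s=D$, gives

$$\mathbb E_\pi[1_V(\pi)W_\pi(1_U)]\ge-2^{1-D}\sqrt{|U||V|} \tag{10}$$

for all $U\subseteq X^N$ and $V\subseteq\Pi^N$.

We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. List $X^N$ in non-increasing order of $f$. For $0\le j\le m$, cut the list into consecutive blocks of length $2^j$, the last possibly shorter. Put $\eta_j(\pi)=\max\{0,\max_B(-W_\pi(1_B))\}$, where $B$ ranges over these blocks.

Assign each $\pi$ with $\eta_j(\pi)>0$ to one block attaining the maximum, and let $V_B$ be the set assigned to $B$. The sets $V_B$ are disjoint. By (10) and Cauchy–Schwarz,

$$\mathbb E\,\eta_j\le2^{1-D}\sum_B\sqrt{|B||V_B|}\le2^{1-D}.$$

Let $\eta_f=\sum_j\eta_j$. Each set $\{f>\theta\}$ is an initial segment of the list, and so is a disjoint union of at most one block for each $j$. Hence $W_\pi(1_{\{f>\theta\}})\ge-\eta_f(\pi)$. Integrating over $\theta$ from 0 to $\max_{\mathcal F(\pi)}f$ proves the lemma. □

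**Theorem 1.** *There are constants $C$ and $d_0$ with the following property. For all integers $d\ge d_0$ and $n\ge Cd^{23}$, there is a knapsack with $n$ items such that every relaxation $Q$ of it, of size at most $2^d$, has an instance with $\Gamma=0$, $\lambda^*>0$ and*

$$LP_Q(\lambda^*)\le2^{-d}Z(x^*),\qquad Z(x^*)\ge\Big(\frac{n}{Cd^{23}}\Big)^2\lambda^*.$$

*If also $d\ge2\log_2n$, then $L(Q)=\lambda^*$ on this instance.*

**Proof.** Take $D=k=3d$. Then $N=O(d^4)$, $h=O(d^{19})$ and $m=O(d^{23})$. Choose $C$ so that $7m\le Cd^{23}$. For every cell, let

$$p_c=p=\lfloor(n/m-3)/2\rfloor\ge n/(7m).$$

The resulting knapsack does not depend on the wiring. For every wiring, Lemma 2 gives $\lambda^*=1$ and $Z(x^*)\ge P\ge p^2$. This is the second inequality.

Given $Q$, let the functions $f_i$ on $X^N$ be the slacks of its counted inequalities at $\xi(x(u))$, together with the $2m$ functions $u_c$ and $1-u_c$. All are non-negative. By Lemma 5, some wiring $\pi$ satisfies

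$$\eta:=\sum_i\eta_{f_i}(\pi)\le(2^d+2m)(m+1)2^{1-D}.$$

We use the instance defined by this wiring. Let $u^i$ maximize $f_i$ on $\mathcal F(\pi)$. Applying $W_\pi$ coordinatewise, put

$$\bar\xi=\frac1{1+\eta}\Big(W_\pi\big(\xi(x(\cdot))\big)+\sum_i\eta_{f_i}(\pi)\,\xi(x(u^i))\Big).$$

This is an affine combination of points $\xi(x(u))$ with $u\in\mathcal F(\pi)$. It therefore satisfies the equations of $Q$, and it satisfies (4) for $\lambda=1$. By Lemma 5, it satisfies every counted inequality.

Let $\bar u$ be the same affine combination of the vectors $u$. Lemma 5 also gives $0\le\bar u_c\le1$, and the coordinates of $\bar u$ at each node sum to $h$. Hence $\bar u$ is in the convex hull of $X^N$. The map $x(\cdot)$ is affine, so the $x$-part of $\bar\xi$ is a convex combination of feasible solutions. It thus satisfies the uncounted inequalities as well, and $\bar\xi\in Q(1)$.

By Lemma 1 and (7),

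$$W_\pi\big(Z(x(\cdot))\big)\le2^{-k}P+2^{-D},\qquad Z(x(u^i))\le(2D+1)P.$$

The cost of $\bar\xi$ is therefore at most

$$[2^{1-D}+(2D+1)\eta]\,P\le2^{-2d}d^{O(1)}P\le2^{-d}Z(x^*),$$

provided that $d_0$ is large enough. Finally, if $2^d\ge n^2$, then (3) gives $LP_Q(\lambda^*)\le\lambda^*$, so $L(Q)=\lambda^*$. □

Taking $d=\lfloor(n/C)^{1/23}\rfloor$ gives the first result stated in Section 1, because $Q(\lambda^*)\subseteq Q$. For relaxations of polynomial size, taking $d=\Theta(\log n)$ gives $Z(x^*)/L(Q)=\Omega(n^2/\log^{46}n)$, which is the second.

## 6. A tight ratio for the Sherali–Adams hierarchy

A point of the level-$d$ relaxation $SA_d$ is a consistent family of probability distributions on the values of all sets of at most $d+1$ items. We denote these distributions by $\widetilde\Pr$. They must satisfy

$$\sum_j\alpha_j\widetilde\Pr[x_I=a,\ x_j=1]\le A\,\widetilde\Pr[x_I=a]\qquad(|I|\le d,\ a\in\{0,1\}^I). \tag{11}$$

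The coordinates $x_j$ and $y_{ij}$ of the point are $\widetilde\Pr[x_j=1]$ and $\widetilde\Pr[x_i=x_j]$. The size of $SA_d$ is $n^{O(d)}$.

The upper bound uses the product form of the coefficients. Call a pair $i<j$ *hard* if $\alpha_i\beta_j>1$, and call the connected components of the graph of hard pairs *hard components*. For an integer $1\le r\le n$, divide the items into $r$ *windows*, each of at most $2n/r$ consecutive items. A hard component is *loose* if every pair inside it has coefficient at most $r^2$. It is *confined* if it lies in one window and every pair joining it to another window has coefficient at most $1/r^2$.

**Lemma 6.** *There is a set $R$ of at most $4r$ items such that every hard component disjoint from $R$ is loose or confined.*

**Proof.** For each window other than the first, let $i^*$ be an item of largest size before the window. Let $j^*$ be the last item of the window with $\alpha_{i^*}\beta_{j^*}>1/r^2$, if there is one. Put these items in $R$. Repeat with the order reversed and the roles of $\alpha$ and $\beta$ exchanged.

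Let $H$ be a hard component disjoint from $R$. If a hard pair $(i,j)$ enters a window from the left, then $(i^*,j)$ is also hard. Hence $H$ lies in one window.

Suppose that $H$ is not confined. By symmetry, we may assume that $\alpha_{i^*}\beta_j>1/r^2$ for some $j\in H$. Then $j^*$ exists and $j<j^*$. Every $i\in H$ before $j^*$ has $\alpha_i\beta_{j^*}\le1$, because $j^*\notin H$. Every item of the window after $j^*$ has a smaller $\beta$ than $j^*$, so it forms no hard pair with such an $i$. Thus all of $H$ precedes $j^*$.

For any $i,j\in H$, we now have

$$(\alpha_i\beta_j)(\alpha_{i^*}\beta_{j^*})=(\alpha_i\beta_{j^*})(\alpha_{i^*}\beta_j)\le1.$$

Hence $H$ is loose. □

**Theorem 2.** *For sufficiently large $n$ and $1\le d\le n^{1/7}$, the supremum of $Z(x^*)/L(SA_d)$ over instances with $n$ items and $Z(x^*)>0$ is $\Theta(n^2/d^2)$, with absolute implied constants.*

**Proof.** *Lower bound.* In Sections 3 and 4, take $D=\max\{d+1,5\}$, $k=\lceil2\log_2n\rceil+1$ and $h=b$. Then $m=O(D^6\log n)=o(n)$. Fix any wiring. Let $p_c=\lfloor n/(8D)\rfloor$ for the tops of the classes of the $2D$ variables $z_v$, and let $p_c=0$ otherwise. These choices use at most $n$ items.

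There are no matched cells, so each forest determines one solution $x(u)$. The value of each item depends on the pattern of at most one node. By Lemma 1(i), $\omega$ induces consistent probability distributions on all sets of at most $d+1$ items. All these solutions fill the knapsack exactly, so (11) holds with equality. They also satisfy (4) for $\lambda=1$.

By Lemma 1 and (7), the cost of this point is at most $2^{-k}P+2^{-D}\le1$, since $P\le n^2$. Thus $L(SA_d)=1$, whereas $Z(x^*)\ge\lfloor n/(8D)\rfloor^2$.

*Upper bound.* For $d\le5$, use (3). Otherwise, let $r=\lfloor(d-1)/5\rfloor$, so that $r^6\le n$. By (3), $L(SA_d)>0$, and we scale the objective so that $L(SA_d)=1$. There is then a point of $SA_d$ of cost at most 1 at which all terms with coefficient greater than 1 vanish. We round it to a feasible solution of value at most $9n^2/r^2$.

Call a pair *tight* if $y_{ij}\le r^2/n^2$. Every hard pair is tight, and the pairs that are not tight have total coefficient at most $n^2/r^2$. Call the components of the graph of tight pairs *clusters*. Choose a rooted spanning tree in each cluster, and let $\rho(i)$ be the root for item $i$. Put $x'_i=x_i$ at even depth and $x'_i=1-x_i$ at odd depth.

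Any three items have a joint distribution, so the triangle inequality gives

$$\widetilde\Pr[x'_i\ne x'_j]\le(n-1)r^2/n^2$$

within each cluster. This bound is less than $1-r^2/n^2$, so every tight pair joins depths of different parity. Say that $i$ *deviates* if $x'_i\ne x'_{\rho(i)}$. A tight pair contributes to the objective only if one of its ends deviates. Moreover,

$$\sum_i\widetilde\Pr[i\text{ deviates}]\le r^2. \tag{12}$$

Call a cluster *large* if it has more than $n/r$ items, and *small* otherwise. Condition on the values of the set $R$ of Lemma 6 and of the roots of the large clusters. These are at most $5r$ items, and $5r+2\le d+1$. We can therefore choose values of positive probability for which (12) still holds.

Let $t_i$ be the conditional probability that $x'_i=1$. Then $\sum_i|t_i-t_{\rho(i)}|\le r^2$, and $t$ is constant on each hard component. By (11), the corresponding fractional solution satisfies the knapsack constraint.

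Partition the items into *parts*. Each small cluster is a part. In a large cluster, each item of a loose component is a part, and each other hard component is a part. For each part, choose $\theta$ uniformly in $(0,1)$, and set $x'_i=1$ exactly when $t_i>\theta$. The expected total size is at most $A$. Item $i$ deviates with probability $|t_i-t_{\rho(i)}|$. This event depends only on the part of $i$, because $\rho(i)$ is either in that part or fixed.

Each part has finitely many outcomes. Consider the linear program that chooses a distribution on the outcomes of each part, and minimizes the expected number of deviations subject to expected size at most $A$. Its value is at most $r^2$. Apart from non-negativity, it has one equation per part and one further constraint. A basic optimal solution is therefore deterministic on all parts except at most one, say $H$. If there is such a part, give it its lightest outcome. We obtain a feasible solution with at most $r^2$ deviating items outside $H$.

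The linear terms with coefficient greater than 1 still vanish, so $\Gamma$ and the linear terms contribute at most $1+n\le2n^2/r^2$. Pairs that are not tight contribute at most $n^2/r^2$. A hard pair can contribute only inside a loose component of a large cluster, so every quadratic term is at most $r^2$. Hence the pairs with a deviating end outside $H$ contribute at most $nr^4\le n^2/r^2$.

It remains to count the tight pairs with an end in $H$.

- If $H$ is a small cluster, they lie inside $H$ and contribute at most $(n/r)^2$.
- If $H$ is a single item, they contribute at most $nr^2\le n^2/r^2$.
- Otherwise $H$ is a hard component that is not loose. It has more than one outcome, so it is disjoint from $R$, and Lemma 6 shows that it is confined. The pairs contribute at most $(2n/r)^2$ within its window and at most $n^2/r^2$ outside it.

The total is at most $9n^2/r^2=O(n^2/d^2)$. □

## 7. Conclusion

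For linear relaxations determined by the knapsack constraint, the threshold bound of Xu (2012) is hard to improve. In the worst case, a relaxation of polynomial size is exponentially weaker than that bound, and combining the two improves the ratio by at most a polylogarithmic factor. By Theorems 1 and 2, for each small fixed $\gamma>0$, the size needed to reach ratio $n^{2-\gamma}$ is $2^{n^{\Theta(\gamma)}}$.

These results do not restrict dynamic programming, which gives arbitrarily good bounds through the FPTAS. They also do not cover semidefinite relaxations, formulations built for one numbering of the items, or the special case in which the ratios $\alpha_j/\beta_j$ are sorted. We have not optimized the exponent 23 in Theorem 1, and the exact trade-off between size and ratio for general relaxations remains open.
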